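# One Context per Client Suffices for Personalized Invariance under Unknown Nonlinear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized invariant learning asks every client of a federation to keep its stable features and discard its spurious ones. The optimality guarantee of Tang, Guo and Zhang (2022) is linear and requires many training contexts on each client. In their benchmarks, however, each client has only one. We study the one-context problem when the invariant and spurious variables are independent given the label, and every client observes them through its own unknown nonlinear mixing. Let $C$ be the number of classes and $d$ the dimension of the label-relevant latent variables. We prove that the threshold for generic identification of the optimal invariant predictor is exactly $C\ge d+2$. Above it, clients may have different invariant mechanisms, provided each mechanism occurs on at least two clients. Below it, no number of clients suffices in general. When the invariant mechanism is common, a one-round algorithm reaches the same threshold from finite samples, even under covariate shift. It only post-processes the logits of locally trained classifiers.

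## 1 Introduction

Federated learning (McMahan et al., 2017) lets clients train together while keeping their data local, and personalization gives each client its own model. Tang et al. (2022) observed that personalization conflicts with out-of-distribution (OOD) generalization. A global invariant model discards useful personal information, while adapting it locally brings spurious correlations back. They proposed to learn a *personalized invariant* predictor on each client.

Their Theorem 3 recovers this predictor in a linear model when the client has about $D-r+D/r$ contexts, where $D$ is the input dimension and $r$ is the invariant rank. Such a client could already succeed alone. A client with fewer contexts is guaranteed only invariance, by falling back on the global model.

Their Rotated Colored MNIST benchmark poses a harder problem. Each client has one context and its own rotation of the images. If this rotation is replaced by an unknown mixing map, then no two contexts share an input representation, and a feature extractor cannot be tested across contexts.

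We show that this problem can be solved without any regularity of the mixing maps, because the clients still share the space of logits. A client's Bayes logit is the sum of an invariant part and a spurious part. Its class-conditional law is therefore a convolution, and its support is a Minkowski sum. Comparing clients reveals the invariant summand, and each client can then split its own logits.

The contributions are as follows.

- **Identification.** Personalized invariance is the greatest common factor of a client's logit law and those of the other clients. If $C\ge d+2$, this factor determines the client's optimal invariant predictor for almost every context (Theorem 1). Two clients can suffice, and binary labels suffice for finite latent variables.
- **Algorithm.** For a common invariant mechanism, $d+2$ clients reach the same threshold in one round. The sample size and running time are polynomial in the inverse error for fixed $d$, given accurate local classifiers (Theorem 2).
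- **Optimality.** If $C\le d+1$, identification fails on an open set of models, and on almost every smooth model over closed manifolds. This holds even when all latent distributions are known (Theorem 3).

## 2 Related work

### 2.1 Personalized Federated Learning

Regularized methods such as pFedMe (Dinh et al., 2020) target in-distribution risk. Tang et al. (2022) add local and global invariance penalties. FedSDR and FedPIN (Tang et al., 2024a,b) also use collaboration to remove shortcuts. These methods share a model or feature extractor, so they rely on a common input representation. Our clients need not have the same input space.

### 2.2 Out-of-distribution Generalization

Linear invariant risk minimization needs a number of contexts that grows with the dimension (Arjovsky et al., 2019; Rosenfeld et al., 2021). In Gaussian models, Chen et al. (2022) and Wang et al. (2023) reduce this number, in the latter case also by using multiple classes. Nonlinear results include Lu et al. (2021), Li et al. (2023), and Montagna and Locatello (2026). Li et al. count domain–label pairs against the latent dimension, which is the closest precedent for our threshold. All these results compare contexts that have the same mixing.

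Nonlinear ICA with the label as auxiliary variable (Hyvärinen et al., 2019) can be run on one client. It assumes smooth mixing and conditionally independent coordinates, and it does not say which coordinates are invariant.

Sturma et al. (2023) and Timilsina et al. (2024) identify shared components under domain-specific *linear* mixing, without labels and at the population level. To our knowledge, ours is the first identification threshold for invariant prediction in which every context has its own unrestricted mixing.

Several tools are borrowed:

- Describing an experiment by its likelihood-ratio law goes back to Blackwell (1953). Eastwood et al. (2023) use the additivity of stable and unstable logits.
- Common divisors are classical in blind deconvolution (Xu et al., 1995; Pillai and Liang, 1999). Comparing one party with the product of the rest follows batch GCD computation (Heninger et al., 2012).
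- Our covering and polynomial perturbation arguments follow Sauer et al. (1991) and Barański et al. (2020).
- Our decoding rule is a morphological erosion (Serra, 1982). Lemma 3 is a continuous analogue of the isolation lemma (Mulmuley et al., 1987).

## 3 Problem formulation

**Notations.** There are $N$ clients and $C=k+1\ge2$ classes, labelled $0,\dots,k$. For a positive probability vector $p$, put $\operatorname{logit}p=(\log(p_y/p_0))_{y=1}^k$, and let $\sigma$ be the inverse map. Norms are Euclidean, and $d_H$ is the Hausdorff distance.

A compactly supported law has *dimension at most $a$* if, for some $\kappa>0$, every ball of radius $t\le1$ centred in its support has mass at least $\kappa t^a$. Laws on finite sets have dimension zero. A positive continuous density on a compact $a$-dimensional manifold or cube gives dimension at most $a$.

A random matrix or vector is *spread* if its norm and its Lebesgue density are bounded by a constant $R\ge1$. An example is a uniform perturbation of any fixed matrix, however small. Constants in $\lesssim$ and $O(\cdot)$ may depend on $C$, $R$ and the fixed ingredients of the latent model. They never depend on the mixing maps, the input spaces or the target accuracy.

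### 3.1 Invariant Learning

**Assumption 1 (Local model).** Client $i$ has one training context, in which
$$X_i=G_i(H_i,Z_i,U_i),\qquad H_i\perp Z_i\mid Y_i .$$
The noise $U_i$ is independent of $(H_i,Z_i,Y_i)$. The mixing $G_i$ is any measurable map for which $(H_i,Z_i)$ is a measurable function of $X_i$. Moreover,
$$\operatorname{logit}\mathbb P(Y_i=\cdot\mid H_i=h)=f_i(h)+c_i,\qquad \mathbb P(Z_i\in dz\mid Y_i=y)\propto e^{(W_iz)_y}q_i(dz),$$
where $f_i$ is Lipschitz, $W_i$ has $k$ rows, and $(W_iz)_0:=0$. The law $\pi_i$ of $H_i$ and the law $q_i$ have compact Euclidean supports $\mathcal H_i,\mathcal Z_i$. Their dimensions are at most the integers $a$ and $b$, respectively. We put $d=a+b$.

The matrix $W_i$ specifies the context. Any spurious variable with bounded log-likelihood ratios has this form: take $z$ to be the vector of these ratios and $W_i=I$. Variation that carries no further information about the label belongs to $U_i$ and does not count toward $d$.

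Conditional independence is a substantive restriction. It is assumed by Rosenfeld et al. (2021) and built into Colored MNIST, but the linear model of Tang et al. does not impose it.

By Bayes' rule, the in-distribution Bayes logit is
$$L_i(X_i)=f_i(H_i)+W_iZ_i+c_i-\psi_i,\qquad \psi_{i,y}=\log\int e^{(W_iz)_y}q_i(dz).\tag{1}$$
The density of $(H_i,Z_i)$ with respect to $\pi_i\otimes q_i$ is bounded above and away from zero.

The target is the *personalized invariant predictor* $p_i^\star(X_i)=\sigma(f_i(H_i)+c_i)$. We measure a predictor $p$ by
$$\operatorname{err}_i(p)=\mathbb E\|p(X_i)-p_i^\star(X_i)\|.$$

This quantity controls the OOD risk $\mathcal R(p)=\mathbb E\|p(X)-e_Y\|^2$. A test context keeps $G_i$, the noise law and the law of $Y_i$ given $H_i$, but $Z_i$ may depend arbitrarily on $(H_i,Y_i)$. If its $(H_i,Z_i)$-marginal has density at most $\Gamma$ relative to training, then
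$$|\mathcal R(p)-\mathcal R(p_i^\star)|\le3\Gamma\operatorname{err}_i(p).$$
Conversely, consider the context where $Z_i\sim q_i$ is drawn independently of $(H_i,Y_i)$. There $p_i^\star$ is the Bayes predictor, and $\mathcal R(p)-\mathcal R(p_i^\star)\gtrsim\operatorname{err}_i(p)^2$.

### 3.2 Personalized invariance

**Assumption 2 (Heterogeneous mechanisms).** Client $i$ has a finite set $I_i$ of invariant mechanisms, and $H_i=(H^l)_{l\in I_i}$. These components are independent given the label. The law $P^l_y$ of $H^l$ in class $y$ is the same on every client that has mechanism $l$. The vector $f^l=(\log dP_y^l/dP_0^l)_{y=1}^k$ is Lipschitz.

The sets $I_i$ and the mechanisms are unknown, and class proportions may differ between clients. Under this assumption we take $f_i=\sum_{l\in I_i}f^l$ and $c_i=\operatorname{logit}\mathbb P(Y_i=\cdot)$.

Conditionally on $Y_i=0$, let $\lambda_i,\mu_i,\nu_i$ be the laws of $L_i-c_i$, $f_i(H_i)$ and $W_iZ_i-\psi_i$. Then
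$$\lambda_i=\mu_i*\nu_i,$$
and only $\lambda_i$ is observable. Let $\Lambda_i$ be the convolution of all $\lambda_j$ with $j\ne i$.

For a compactly supported probability measure $\mu$ on $\mathbb R^k$, define
$$F_\mu(s)=\int e^{s^\top t}\mu(dt)\quad(s\in\mathbb C^k),\qquad \mathcal I(\mu)=\mathbb E\log|F_\mu(\zeta)|,$$
where $\zeta$ is a standard complex Gaussian vector. The functional $\mathcal I$ is a Gaussian version of the logarithmic Mahler measure.

All the laws above satisfy $F(e_y)=1$ for $y=1,\dots,k$. We call $\mu$ a *factor* of $\lambda$ if $\lambda=\mu*\nu$, where $\mu,\nu$ are compactly supported probability measures with this normalization.

**Theorem 1 (Identification).** *Suppose Assumptions 1 and 2 hold, and every mechanism of client $i$ occurs on some other client. Fix arbitrary contexts for the other clients. For Lebesgue-almost every $W_i$, and for all mixing maps:*

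1. *The law $\mu_i$ is the unique maximizer of $\mathcal I$ among the common factors of $\lambda_i$ and $\Lambda_i$. Together with $\lambda_i$, it determines $\nu_i$.*
2. *If $C\ge d+2$, then almost surely $f_i(H_i)$ is the unique $\alpha\in\operatorname{supp}\mu_i$ such that $L_i(X_i)-c_i-\alpha\in\operatorname{supp}\nu_i$.*

*Thus, when $C\ge d+2$, the client's own distribution and the other clients' logit laws determine $p_i^\star$.*

No mechanism has to be shared by the whole federation, and a client need not know which peers share its mechanisms. Part 1 holds for every $C$, so the risk of $p_i^\star$ is identified even below the threshold. The proof is in Appendix A.2.

## 4 Logit-intersection learning framework

Theorem 1 concerns exact distributions. We now give a finite-sample method for a common invariant mechanism. It uses only the supports of the logits, so the distribution of the invariant variable may also change between clients.

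**Assumption 3 (Common mechanism).** All clients have $\mathcal H_i=\mathcal H$ and $f_i=f$. The laws $\pi_i$ and intercepts $c_i$ may differ. The contexts $W_i$ are independent and spread. One of the following holds:

1. $f$ is arbitrary, and either $\mathcal H$ is finite or $C\ge2a+b+2$.
2. $f=f_0+V\chi$, where $f_0$ is any Lipschitz map, $\chi$ lists the monomials of degree at most $2d+3$, and $V$ is spread and independent of the contexts.

### 4.1 Algorithm Design

Put $A=f(\mathcal H)$. By (1), the support $S_i$ of $L_i$ is a translate of $A+W_i\mathcal Z_i$. It is a union of translates of $A$, and we need to align one translate across clients.

A linear function is maximized on a Minkowski sum by maximizing it on each summand. Therefore, when every client moves its extreme logit in a common direction to the origin, all the shifted supports contain the same translate of $A$. Intersecting them removes the rest.

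For a target accuracy $\delta\in(0,1)$, set
$$J=d+2,\qquad r=\delta^{J^3},\qquad \varepsilon=r^{2J^2},\qquad \tau=\varepsilon^3.\tag{2}$$

**Algorithm 1: Logit intersection**

*Input:* on each client, a fitted logit $\hat L_i$ and two independent held-out samples of size $n$. The clients share a random vector $\theta$, uniform in the unit ball of $\mathbb R^k$.

1. **Clean.** Client $i$ evaluates $\hat L_i$ on its first sample. It keeps each score that has at least $n\tau^{d+1}/4$ scores within distance $4\tau$. Call the resulting set $\hat S_i$.
2. **Align.** It finds a maximizer $\hat s_i$ of $\theta^\top s$ on $\hat S_i$ and forms $\hat T_i=\hat S_i-\hat s_i$. Clients $1,\dots,J$ upload these sets.
3. **Intersect.** The server broadcasts
$$\hat A=\{v\in\hat T_1:\operatorname{dist}(v,\hat T_j)\le2\varepsilon\text{ for all }j\le J\}.$$
4. **Decode.** Client $i$ defines $\hat f_i(x)$ as the first $\hat\alpha\in\hat A$ satisfying
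$$\operatorname{dist}\big(\hat L_i(x)-\hat\alpha+\hat\beta,\ \hat S_i\big)\le4r\quad\text{for all }\hat\beta\in\hat A.$$
5. **Calibrate.** Using its second sample, it computes
$$\hat c_{i,y}=\log\frac{\sum \mathbf 1\{Y=y\}e^{-\hat f_i(X)_y}}{\sum\mathbf 1\{Y=0\}}$$
and returns $\hat p_i=\sigma(\hat f_i+\hat c_i)$.

Undefined values are set to zero, and an empty $\hat S_i$ is replaced by $\{0\}$.

### 4.2 Theoretical analysis

**Theorem 2 (Out-of-distribution generalization).** *Suppose Assumptions 1 and 3 hold, $C\ge d+2$ and $N\ge d+2$. If*
$$\mathbb E\|\hat L_j(X_j)-L_j(X_j)\|\le\tau^{d+3}\ \text{ for all }j,\qquad n\ge\tau^{-(d+2)},$$
*then Algorithm 1 gives every client*
$$\mathbb E\operatorname{err}_i(\hat p_i)\lesssim\delta .$$
*The expectation includes the contexts, $V$, $\theta$ and the samples. The algorithm uses one round, and each party runs in time polynomial in $n$ and $C$.*

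Theorem 2 reduces OOD learning to ordinary in-distribution learning. The mixing maps affect only the difficulty of fitting $\hat L_i$. Since $\tau=\delta^{6J^5}$, the remaining costs are polynomial in $1/\delta$ for fixed $d$. The exponent is large and has not been optimized.

For the converse, call a client's latent model *entangled* if two mixing maps induce the same law of $(X,Y)$ and, for some $c>0$, every predictor has error at least $c$ under one of them. Changing this client's mixing does not affect the other clients. Hence no federation can identify its predictor, even if all latent laws are known.

**Theorem 3 (Optimality).** *Let $C\le a+b+1$.*

1. *There are laws $\pi,q$ of dimensions at most $a,b$ and a nonempty open set of pairs $(f,W)$, all of which are entangled. Here $f$ carries the $C^1$ topology.*
2. *Suppose $a,b\ge1$, and $\pi,q$ have positive continuous densities on compact smooth manifolds without boundary, of dimensions $a,b$. For every smooth $f_0$ and almost every $(V,W)$, the model $(f_0+V\chi,W)$ is entangled.*

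**Remark 1.** The sharing condition in Theorem 1 cannot be dropped. Suppose a mechanism occurs only on client $i$, and it belongs to the same exponential family as $Z_i$, with matrix $W'$. Exchange $W'$ with $W_i$, and exchange the corresponding arguments of $G_i$. Every observed distribution is unchanged, but the target changes whenever the mechanism is informative.

## 5 An example

Consider the population version of Rotated Colored MNIST, with balanced labels and a digit group that can be read from the image. As in Arjovsky et al. (2019), the digit group agrees with the label with probability $3/4$. The four color probabilities of Tang et al. are $0.95,0.90,0.85,0.80$, with odds $o_i=19,9,17/3,4$. Here $d=0$, $C=2$ and
$$L_i=\pm\log3\pm\log o_i .$$

For a symmetric binary mechanism with odds $o$, the zeros of $F$ are
$$\tfrac12+\frac{\mathrm i\pi(2m+1)}{2\log o},\qquad m\in\mathbb Z.$$
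Two such mechanisms share a zero only if the ratio of their log-odds is a ratio of odd integers. This happens for no pair among $3,19,9,17/3,4$. Each client's four logits are also distinct.

These are the two generic properties used in the proof of Theorem 1. Every client therefore identifies the classifier with $75\%$ accuracy under any color shift, whatever invertible transformation replaces its rotation. This is a population calculation, not an experiment. Algorithm 1 uses less information and has a tie at the nongeneric value $o_i=9$, where the four logits are equally spaced.

## 6 Conclusion

With conditionally independent features, one generic context per client identifies personalized invariance under arbitrary client-specific mixing once $C\ge d+2$, and this threshold cannot be lowered. For a common mechanism, one exchange of logits attains it from finite samples. Finite-sample rates for the heterogeneous mechanisms of Theorem 1 remain open, as does the best exponent in Theorem 2.

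## A Appendix

### A.1 Auxiliary lemmas

A bounded set has *covering exponent $e$* if $O(t^{-e})$ balls of radius $t$ cover it for every $t\le1$. Every subset then contains a $t$-net of itself of size $O(t^{-e})$. The support of a law of dimension at most $a$ has covering exponent $a$, because disjoint balls have total mass at most one. Exponents add under products and do not increase under Lipschitz maps.

**Lemma 1.** *Let $V$ be a spread matrix with $k$ rows. Suppose each of the fixed vectors $x_1,\dots,x_m$ is at distance at least $\rho$ from the span of its predecessors. Then, for any fixed $v_1,\dots,v_m$,*
$$\mathbb P(\|Vx_j-v_j\|\le t\text{ for all }j)\lesssim(t/\rho)^{km}.$$

*Proof.* Apply Gram–Schmidt to the $x_j$ and extend to an orthonormal basis $(u_j)$. Given $Vu_1,\dots,Vu_{j-1}$, the $j$th inequality confines $Vu_j$ to a ball of radius at most $t/\rho$. The remaining columns and the density are bounded. Integrate successively. ∎

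**Lemma 2.** *Let $\Omega\subset\mathbb R^k\times\mathbb R^m$ have covering exponent $e<k$, and let $W$ be a spread $k\times m$ matrix. For fixed $(\alpha,z)$ and $t\le1$,*
$$\mathbb P\big(\exists(\alpha',z')\in\Omega:\ \|z'-z\|\ge\rho,\ \|\alpha'+Wz'-\alpha-Wz\|\le t\big)\lesssim t^{k-e}\rho^{-k}.$$
*Consequently, fix any probability law on $\Omega$. For Lebesgue-almost every $W$, almost every $(\alpha,z)$ is the only point of $\Omega$ with value $\alpha+Wz$.*

*Proof.* Take a $t$-net inside $\{(\alpha',z')\in\Omega:\|z'-z\|\ge\rho\}$. Moving a witness to the net increases its error by $O(t)$. Lemma 1 with one vector and a union bound give the estimate.

For the consequence, take $W$ uniform on a ball. Let $t\to0$, take the union over $\rho=1,\frac12,\frac13,\dots$, and apply Fubini's theorem. Equal values with $z'=z$ force $\alpha'=\alpha$. Finally, exhaust the matrix space by balls. ∎

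**Lemma 3.** *Let $T\subset\mathbb R^m$ be compact and contained in a fixed ball, and let $\xi$ be spread. The probability that two points of $T$ at distance at least $\rho$ both maximize $\xi^\top t$ to within $\gamma$ is $O(\gamma/\rho^2)$. In particular, the maximizer is almost surely unique.*

*Proof.* The function $\phi(\xi)=\max_{t\in T}\xi^\top t$ is convex and $O(1)$-Lipschitz. Two such points differ by at least $\rho/\sqrt m$ in some coordinate $j$. With $s=4\sqrt m\,\gamma/\rho$, evaluating at these points gives
$$\phi(\xi+se_j)+\phi(\xi-se_j)-2\phi(\xi)\ge s\rho/\sqrt m-2\gamma=2\gamma.$$
The left side is always nonnegative. Its integral over $\xi_j\in\mathbb R$ is $s^2$ times the total increase of $\partial_j\phi$, which is $O(s^2)$. The inequality therefore holds on a set of $\xi_j$ of length $O(s^2/\gamma)=O(\gamma/\rho^2)$. Integrate over the other coordinates and sum over $j$. ∎

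### A.2 Proof of Theorem 1

We omit the index $i$. The law $\mu$ is a factor of $\lambda$. It is also a factor of $\Lambda$, because the convolution defining $\Lambda$ contains the law of every $f^l(H^l)$, $l\in I_i$, in class $0$.

**Step 1: $\mathcal I$ counts zeros.** For a compactly supported probability measure $\mu'$ and $\zeta\in\mathbb C^k$, the function $u\mapsto F_{\mu'}(u\zeta)$ is entire, has exponential type, and equals $1$ at zero. Let $\mathcal N_{\mu'}(\zeta)$ be its multiset of zeros.

We have $\log|F_{\mu'}(\zeta)|\le O(\|\zeta\|)$, and the law of $\zeta$ is invariant under multiplication by a phase. Averaging Jensen's formula therefore gives
$$\mathcal I(\mu')=\mathbb E\sum_{u\in\mathcal N_{\mu'}(\zeta),\ |u|<1}\log\frac1{|u|}\ \in[0,\infty).\tag{3}$$

**Step 2: the spurious factor shares no zeros with $\Lambda$.** For fixed $s\in\mathbb C^k$,
$$F_\nu(s)=e^{-s^\top\psi}\int e^{s^\top Wz}q(dz).$$
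The integral is real-analytic in $W$ and equals $1$ at $W=0$. Hence it vanishes only on a null set of matrices.

For fixed $\zeta$, the set $\mathcal N_\Lambda(\zeta)$ is countable and does not depend on $W$. Thus, for almost every $W$,
$$\mathcal N_\nu(\zeta)\cap\mathcal N_\Lambda(\zeta)=\varnothing.\tag{4}$$
The pairs $(\zeta,W)$ violating (4) form the projection of a closed Euclidean set, which is measurable. By Fubini's theorem, almost every $W$ satisfies (4) for almost every $\zeta$. Fix such a $W$.

**Step 3: $\mu$ is the unique maximizer.** Let $\mu'$ be a common factor, and let $\zeta$ satisfy (4). A zero of $F_{\mu'}(u\zeta)$ is a zero of $F_\Lambda(u\zeta)$, so it is not a zero of $F_\nu(u\zeta)$. Since $F_{\mu'}$ divides $F_\lambda=F_\mu F_\nu$, we obtain
$$\mathcal N_{\mu'}(\zeta)\subseteq\mathcal N_\mu(\zeta)$$
with multiplicities. By (3), $\mathcal I(\mu')\le\mathcal I(\mu)$.

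Suppose equality holds. Then the two multisets agree in the open unit disc for almost every $\zeta$. Applying this to $\zeta,2\zeta,3\zeta,\dots$ shows that they agree in all of $\mathbb C$ for almost every $\zeta$.

By Hadamard's factorization theorem, two entire functions of exponential type with the same zeros and value $1$ at zero differ by a factor $e^{cu}$. Differentiating at zero gives $c=\zeta^\top v$, where $v\in\mathbb R^k$ is the mean of $\mu$ minus the mean of $\mu'$. Therefore
$$F_\mu(\zeta)=e^{\zeta^\top v}F_{\mu'}(\zeta)$$
almost everywhere, and everywhere by continuity. Taking $\zeta=e_y$ gives $v_y=0$ for every $y$. Thus $\mu'=\mu$.

Near the origin, $F_\nu=F_\lambda/F_\mu$, which determines $\nu$. This proves part 1.

**Step 4: splitting a logit.** The supports of $\mu$ and $\nu$ are $f(\mathcal H)$ and $W\mathcal Z-\psi$. If $C\ge d+2$, then $k>d$. Apply Lemma 2 to $\Omega=f(\mathcal H)\times\mathcal Z$ with the image of $\pi\otimes q$. For almost every $W$, the decomposition in (1) is unique almost surely under this law. The training law has the same null sets, which proves part 2.

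Neither exceptional set of contexts depends on the mixing maps. ∎

### A.3 Proof of Theorem 2

Errors are bounded, so we may assume that $\delta$ is smaller than a suitable constant. Put $g=k-d\ge1$. We will repeatedly use
$$Jg=dg+2g\ge k+g\ge k+1.\tag{5}$$
The norm and Lipschitz constant of $f$ on $\mathcal H$ are uniformly bounded, including when $f$ is random. Only clients $1,\dots,J$ and $i$ enter the proof.

**Step 1: estimating supports.** Let $p_0=\tau^{d+1}$. By Assumption 1, every ball of radius $\tau$ centred in $S_j$ has probability $\gtrsim\tau^d$ under $L_j$. For small $\delta$, this is at least $p_0$.

Take a $\tau$-net of $S_j$ of size $O(\tau^{-d})$. Since $np_0\ge1/\tau$, Chernoff's bound shows that every net ball contains at least $np_0/2$ true scores, except with probability $O(\tau^{-d}e^{-1/(8\tau)})=O(\tau)$.

Call a sample point bad if $\|\hat L_j-L_j\|>\tau$ there. The expected number of bad points is at most $np_0\tau$. There are thus fewer than $np_0/4$ of them, except with probability $4\tau$.

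On these events, each net ball contains the true scores of at least $np_0/4$ good points. Their fitted scores lie within $2\tau$ of its centre, so they are kept. Conversely, every kept score is within $4\tau$ of a good fitted score. Hence
$$d_H(\hat S_j,S_j)\le5\tau.\tag{6}$$

Let $s_j^*$ maximize $\theta^\top s$ on $S_j$, and put $T_j=S_j-s_j^*$. By (6), $\hat s_j$ is within $5\tau$ of a point of $S_j$ that attains the maximum to within $10\tau$. By Lemma 3, this point is within $\varepsilon/2$ of $s_j^*$, except with probability $O(\tau/\varepsilon^2)=O(\varepsilon)$. Consequently,
$$d_H(\hat T_j,T_j)\le10\tau+\varepsilon/2\le\varepsilon.\tag{7}$$

**Step 2: the intersection.** Condition on $f$ and $\theta$. Let $\alpha^*$ be the almost surely unique maximizer of $\theta^\top\alpha$ on $A$, and put $A_0=A-\alpha^*$.

The vector $\xi_j=W_j^\top\theta/\|\theta\|$ is spread, with a possibly larger constant. If $z_j^*$ maximizes $\xi_j^\top z$ on $\mathcal Z_j$, then
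$$T_j=A_0+W_j(\mathcal Z_j-z_j^*)\supseteq A_0.\tag{8}$$
Let $E_j$ be the event that $z_j^*$ is unique and
$$\xi_j^\top(z_j^*-z)\ge r^3\quad\text{for all }z\in\mathcal Z_j\text{ with }\|z-z_j^*\|\ge r/(2R).$$
Lemma 3 gives $\mathbb P(E_j^c)\lesssim r$.

We claim that, for fixed $v$ with $\operatorname{dist}(v,A_0)>r$,
$$\mathbb P\big(E_j,\ \operatorname{dist}(v,T_j)\le4\varepsilon\big)\lesssim\varepsilon^{g}r^{-k-2}.\tag{9}$$
Lemma 2 does not apply directly, because $z_j^*$ depends on $W_j$. To handle this, rotate $\mathbb R^k$ so that $\xi_j^\top$ is the first row of $W_j$. Write $\xi_j=t\omega$ with $\|\omega\|=1$ and $0<t\le R$, and let $W'$ consist of the other rows. The point $z_j^*$ depends only on $\omega$.

Fix $\omega$. On the event in (9), some $\alpha\in A_0$ and $z\in\mathcal Z_j$ satisfy
$$\|\alpha+W_j(z-z_j^*)-v\|\le4\varepsilon.\tag{10}$$
Since $\|\alpha-v\|>r$ and $4\varepsilon\le r/2$, this and $E_j$ imply
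$$\|z-z_j^*\|\ge r/(2R),\qquad \omega^\top(z_j^*-z)\ge r^3/R.$$
The set of pairs $(\alpha,z)$ satisfying these two conditions does not depend on $t$ or $W'$. Take an $\varepsilon$-net inside it, of size $O(\varepsilon^{-d})$. Some net point satisfies (10) with error $O(\varepsilon)$.

For a given net point, the first coordinate confines $t$ to an interval of length $O(\varepsilon/r^3)$. The other coordinates confine the bounded matrix $W'$ to a set of volume $O((\varepsilon/r)^{k-1})$. The density and the polar Jacobian are bounded. Summing over the net and integrating over $\omega$ proves (9).

Now take an $\varepsilon$-net inside $\{v:\operatorname{dist}(v,A_0)>r\}$, restricted to a fixed ball containing the unit neighbourhood of every possible $T_1$. It has $O(\varepsilon^{-k})$ points. The contexts are independent. Thus the probability that $E_1,\dots,E_J$ hold and some net point is within $4\varepsilon$ of all of $T_1,\dots,T_J$ is at most a constant times
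$$\varepsilon^{Jg-k}r^{-J(k+2)}\le\varepsilon^gr^{-J(k+2)}\le r^{2J(k+1)-J(k+2)}\le\delta.$$
Here we used (2) and (5).

By (7), every point of $\hat A$ is within $3\varepsilon$ of each of $T_1,\dots,T_J$. Outside the exceptional events, it is therefore within $r$ of $A_0$. Conversely, by (7) and (8), every point of $A_0$ is within $\varepsilon$ of a point of $\hat T_1$ that the server retains.

We have obtained an event $\mathcal G$ of probability $1-O(\delta)$ on which
$$d_H(\hat A,A_0)\le r,\qquad d_H(\hat S_i,S_i)\le r.\tag{11}$$

**Step 3: decoding.** Omit the index $i$. Decoding is unchanged by a common translation of $\hat L$ and $\hat S$, so we may drop the constant in (1) and write $S=A+W\mathcal Z$.

Consider a fresh example with latent values $(h,z)$, and put $\alpha=f(h)$ and $s=\alpha+Wz$. By Markov's inequality, $\|\hat L(X)-s\|\le r$ except with probability $O(\delta)$.

Under this bound and (11), a point of $\hat A$ within $r$ of $\alpha-\alpha^*$ passes the decoding test. Conversely, any point that passes is within $r$ of $\alpha'-\alpha^*$ for some $\alpha'\in A$ satisfying
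$$\operatorname{dist}(s-\alpha'+\beta,S)\le8r\quad\text{for all }\beta\in A.\tag{12}$$

We show that, except with probability $O(\delta)$, every such $\alpha'$ satisfies $\|\alpha'-\alpha\|\lesssim\delta$. This statement involves only $(f,W,h,z)$. Given $(f,W)$, the latent pair has a uniformly bounded density with respect to the fixed law $\pi\otimes q$. It therefore suffices to prove the bound uniformly for fixed $(h,z)$.

*Case 1: $\mathcal H$ is finite or $C\ge2a+b+2$.* Condition on $f$. Choose $2k$ points of $A$ that maximize and minimize its coordinates.

Suppose $\|\alpha-\alpha'\|_\infty\ge\delta$. One of the chosen points $\beta$ then has $\operatorname{dist}(\beta+\alpha-\alpha',A)\ge\delta$. By (12), there are $\alpha''\in A$ and $z''\in\mathcal Z$ with
$$\|(\alpha''+\alpha'-\beta)+Wz''-\alpha-Wz\|\le8r.$$
Since $8r\le\delta/2$, necessarily $\|z''-z\|\ge\delta/(2R)$.

The set $(A+A-\beta)\times\mathcal Z$ has covering exponent $e=b$ if $\mathcal H$ is finite, and $e=2a+b$ otherwise. In both cases $e<k$ and $e\le2d$. Lemma 2, summed over the chosen points, bounds the probability by $O(r^{k-e}\delta^{-k})$. This is $O(\delta)$, because $r\le\delta^{e+2}$ and $(e+2)(k-e)\ge k+1$.

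*Case 2: $\mathcal H$ is infinite and $f=f_0+V\chi$.* Fix $2J-1$ points $h_j\in\mathcal H$ at pairwise distance at least $2\Delta$, where $0<\Delta\le1$. Put $\rho=\delta^J$, so that $r=\rho^{J^2}$.

With $t=s-\alpha'$, condition (12) supplies $(h_j',z_j')\in\mathcal H\times\mathcal Z$ such that
$$\|f(h_j)-f(h_j')+t-Wz_j'\|\le8r\quad\text{for every }j.\tag{13}$$
We first bound the probability that (13) has a solution, with $t$ in a fixed bounded ball, in which $\|h_j-h_j'\|\ge\rho$ for all $j$.

From such a solution, greedily select $J$ indices so that each selected $h_j$ is at distance at least $\Delta$ from all previously selected $h_l$ and $h_l'$. This is possible because at most $2J-2$ earlier points each exclude at most one candidate. There are finitely many possible ordered selections. Fix one and relabel it $1,\dots,J$.

Put $x_j=\chi(h_j)-\chi(h_j')$, and consider the polynomial
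$$Q_j(u)=\prod_{w}\frac{(u-w)^\top(h_j-w)}{\|h_j-w\|},$$
where $w$ runs through $h_1,h_1',\dots,h_{j-1},h_{j-1}',h_j'$. It has bounded coefficients and degree at most $2J-1=2d+3$. It vanishes at every listed $w$, and $Q_j(h_j)\ge\Delta^{2J}\rho$.

Its coefficient vector is therefore orthogonal to $x_1,\dots,x_{j-1}$ and has inner product $\gtrsim\rho$ with $x_j$. Hence $x_j$ is at distance $\gtrsim\rho$ from the span of its predecessors.

Condition on $W$. The configurations $(t,(h_j',z_j')_{j\le J})$ obeying the separation conditions form a set that does not depend on $V$. It has covering exponent $k+Jd$. Moving to an $r$-net inside this set changes (13) by $O(r)$. By Lemma 1 and (5), the probability of a solution is at most a constant times
$$r^{-k-Jd}(r/\rho)^{kJ}=r^{Jg-k}\rho^{-kJ}\le r^g\rho^{-kJ}\le\rho^J\le\delta.$$

Outside this event, every solution of (13) has $\|h_j-h_j'\|<\rho$ for some $j$. Since $f$ is Lipschitz,
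$$\|\alpha'+Wz_j'-\alpha-Wz\|\lesssim\rho.$$
Now apply Lemma 2 conditionally on $f$, with $\Omega=A\times\mathcal Z$. Except with probability $O(\rho^g\delta^{-k})=O(\delta)$, this inequality forces $\|z_j'-z\|<\delta$. It follows that $\|\alpha'-\alpha\|\lesssim\delta$.

The two cases cover Assumption 3. Put $\tilde f=f-\alpha^*$. Since $\hat f$ is uniformly bounded on $\mathcal G$, we conclude that
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat f(X)-\tilde f(H)\|\big]\lesssim\delta.\tag{14}$$

**Step 4: calibration.** Put $\tilde c=c+\alpha^*$, so that $p^\star=\sigma(\tilde f(H)+\tilde c)$. Given $f$ and $\theta$, conditioning on $H$ yields
$$\mathbb E\big[\mathbf 1\{Y=y\}e^{-\tilde f(H)_y}\big]=e^{\tilde c_y}\,\mathbb P(Y=0).$$
Both this quantity and $\mathbb P(Y=0)$ are bounded away from zero.

The second sample is independent of the construction of $\hat f$. By (14), the two empirical averages defining $\hat c_y$ estimate these quantities with mean absolute error $O(\delta+n^{-1/2})=O(\delta)$ on $\mathcal G$.

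By Markov's inequality, all the averages exceed half their targets except with probability $O(\delta)$. The logarithm is Lipschitz on that range, and $\sigma$ is Lipschitz everywhere. On the exceptional events, the prediction error is at most $\sqrt2$. Together with (14), this gives $\mathbb E\operatorname{err}_i(\hat p_i)\lesssim\delta$.

Finally, cleaning and intersection take $O(Jkn^2)$ arithmetic operations. Each decoding takes $O(kn^3)$ operations and one evaluation of $\hat L_i$, and calibration uses $n$ decodings. ∎

### A.4 Proof of Theorem 3

Write $B=(H,Z)$, and regard the logit $L$ in (1) as a function of $B$.

**A criterion for entanglement.** Draw $B'$ from the conditional law of $B$ given $L(B)$, using independent noise $U$. Thus $B'=K(B,U)$ for a measurable map $K$. The law of $Y$ given $B$ depends only on $L$. Hence $B,B',Y$ are conditionally independent given $L$, and
$$(B,B',Y)\overset{\mathrm{law}}=(B',B,Y).$$
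The maps
$$G(B,U)=(B,K(B,U)),\qquad G'(B,U)=(K(B,U),B)$$
both satisfy Assumption 1 and induce the same law of $(X,Y)$. The first target reads the first block of $X$, and the second target reads the second block. By the triangle inequality, the two errors of any predictor sum to at least
$$\mathbb E\|\sigma(f(H)+c)-\sigma(f(H')+c)\|,$$
where $H'$ is the first component of $B'$. This is positive unless $f(H)$ is almost surely a function of $L$.

For continuously differentiable models with positive continuous densities, the following condition therefore implies entanglement.

> $(*)$ There are two interior latent points with equal values of $L$ and different values of $f$, and $DL$ is surjective at both.

Indeed, choose neighbourhoods of the two points on which $f$ has disjoint ranges. By the submersion theorem, the law of $L$ restricted to either neighbourhood dominates a positive multiple of Lebesgue measure on a common ball. Thus $f(H)$ is not a function of $L$.

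**Proof of conclusion 1.** Since $k\le a+b$, we can choose nonnegative integers $a'\le a$ and $b'\le b$ with $a'+b'=k$. Take uniform laws on
$$\mathcal H=[0,1]^{a'}\times\{0,1\},\qquad\mathcal Z=[0,1]^{b'}\times\{0,1\},$$
and set
$$f(u,j)=(u,0)+je_1,\qquad W(v,l)=(0,v)-le_1.$$
For interior $u,v$, the points with $(j,l)=(0,0)$ and $(1,1)$ satisfy $(*)$. By the inverse function theorem, $(*)$ persists under small $C^1$ perturbations.

**Proof of conclusion 2.** Fix a point $(h_0,z_0)$. On the tangent spaces there, $DL=[Df\mid W]$ is a surjective affine function of $(V,W)$. For almost every $(V,W)$, this matrix and its two blocks therefore have maximal rank. In particular, $DL$ is surjective near this point.

Suppose first that $k<d$. The images of the two blocks have dimensions $\min(a,k)$ and $\min(b,k)$. These sum to more than $k$, so the images share a nonzero vector. Consequently, $\ker DL$ contains a vector on which the derivative of $f$ is nonzero. Moving along the level set of $L$ in this direction gives $(*)$.

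Suppose now that $k=d$, so that $a,b<k$. Apply Lemma 2 to $\{0\}\times\mathcal Z$. Apply it again with the linear coefficients of $V\chi$ as the random matrix, and with
$$\Omega=\{(f_1(h),h):h\in\mathcal H\},$$
where $f_1$ is the rest of $f$. For almost every $(V,W)$, almost every $(h,z)$ then satisfies
$$f(h')=f(h)\Rightarrow h'=h,\qquad Wz'=Wz\Rightarrow z'=z\tag{15}$$
for all $h'\in\mathcal H$ and $z'\in\mathcal Z$.

Near $(h_0,z_0)$, the map $L$ is a local diffeomorphism. By Sard's theorem, we can choose $(h,z)$ there that satisfies (15) and maps to a regular value.

For a smooth map from a closed $d$-manifold to $\mathbb R^d$, the number of preimages has the same parity at all regular values (Milnor, 1965, §4). The image is compact, so this parity is even. There is thus a second preimage $(h',z')$. If $f(h')=f(h)$, then $Wz'=Wz$, and (15) would give $(h',z')=(h,z)$. Hence $f(h')\ne f(h)$, and $(*)$ holds. ∎
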